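\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}\newtheorem{assumption}{Assumption}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\Ind}{\mathrm{I}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}
\title{The Total Mass of Block Immersion Posteriors\\ for Multivariate Monotone Densities}
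\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The min-max and max-min block maps turn a draw from a Dirichlet histogram posterior into a monotone function. We ask whether this function integrates to one. It does in dimension one. In every dimension $d\ge2$, we show that one map creates mass and the other destroys it, by an amount asymptotic to a universal multiple of the $\LL_1$-error. The true density need only be bounded and monotone, with partial derivatives that are simultaneously nonzero on a set of positive measure. The total mass therefore estimates the loss, with no derivative estimation. A finite-sample inequality shows that it also detects faster rates of convergence. There are two consequences for pointwise credible intervals. Renormalizing either map can make the limiting coverage arbitrarily small, already for $d=2$. Without renormalization, the limiting coverage, which has been observed to exceed the credibility in low dimensions, tends to zero doubly exponentially in $d$. Averaging the two maps removes the bias and lowers the limiting risk by a factor of at least $d^{3/2-o(1)}$.
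\vskip 0.3cm
\noindent
{\bf Keywords:} Block isotonization; Credible intervals; Immersion posterior; Loss estimation; Minimax gap.
\end{abstract}

\section{Introduction}

A nonincreasing density on the line can be estimated without tuning by the Grenander estimator, whose $\LL_1$-error is well understood \cite{Birge,GHL,Durot}. For bounded densities on $[0,1]^d$ that decrease in each coordinate, the minimax $\LL_1$-rate is $n^{-1/(d+2)}$ \cite{BD}. The most tractable multivariate isotonic estimators are the block min-max and max-min estimators, proposed for regression in \cite{FLN}. Risk bounds, and an example in which the two estimators differ, were given in \cite{DZ}. Their pointwise limit laws were found in \cite{HZ}. The size of the selected block was used in \cite{DHZ} to remove the unknown scale from the pointwise limit. That paper also reported, from simulations, that averaging the two estimators lowers the mean squared error only slightly. In one dimension, the number of constant pieces of the fit carries information about the global error \cite{MW,Bellec}.

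On the Bayesian side, a shape restriction can be imposed by mapping draws from an unrestricted posterior to monotone functions \cite{LD}. For univariate problems, \cite{CG1,CG2} computed the limiting coverage of the resulting credible intervals and found it numerically to lie above the credibility. Wang and Ghosal extended this theory to multivariate regression \cite{WGreg} and densities \cite{WG} by using the two block maps and their average, and their low-dimensional tables show the same conservatism. For global rates, \cite{WG} uses a different map, an $\LL_1$-projection, which is renormalized to give a density. The block maps are not renormalized, and their total mass does not appear to have been studied.

In this paper, we determine that mass and show that it measures the error. For every bounded monotone density, we find the limits of the excess mass and of the $\LL_1$-error on the scale $n^{-1/(d+2)}$. Both are multiples of the same functional of the density, and the multiple for the mass is nonzero exactly when $d\ge2$. The error can thus be estimated, constant included, from a single posterior draw. A finite-sample theorem extends the relation to faster rates. We then study pointwise intervals. Since the excess mass is as large as the error, renormalization shifts the limit law by an amount that depends on the true density. Finally, we locate the limit law of \cite{HZ,WGreg,WG} as $d\to\infty$. After standardization, the min-max variable has mean $(d+\log d)/2+O(\log\log d)$ and fluctuations of order at most $d^{-1/2+o(1)}$. It follows that the min-max and max-min intervals are not conservative in general. This last result concerns the limit law alone, so it applies equally to regression.

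Section~\ref{sec:setup} describes the posterior, the maps and the limit variables. The results on mass and loss are in Section~\ref{sec:mass}, and those on credible intervals are in Section~\ref{sec:cover}. Section~\ref{sec:proofs} contains the proofs, with three auxiliary lemmas deferred to Appendix~\ref{sec:aux}.

\section{Setup, prior and posterior}\label{sec:setup}

{\it Notations}. We write $\bu\preceq\bv$ if $u_k\le v_k$ for all $k$, and $\bu\prec\bv$ if all these inequalities are strict. The set $[\bu,\bv]=\{\bz:\bu\preceq\bz\preceq\bv\}$ is called a box. The all-one vector is $\one$ and the unit vectors are $\bm e_k$. The volume of $R$ is $|R|$, and $\av{h}{R}=|R|^{-1}\int_Rh$. Unmarked integrals are over $[0,1]^d$. We put $\omega_n=n^{-1/(d+2)}$.

Let $\cG^*$ be the set of bounded probability densities on $[0,1]^d$ that are nonincreasing in each coordinate. We extend $g_0\in\cG^*$ to $\RR^d$ by $g_0(\bx)=g_0((\bx\vee\zero)\wedge\one)$. The average $\av{g_0}{[\bu,\bv]}$ is nonincreasing in both $\bu$ and $\bv$. If $g_0\le B$, telescoping in one coordinate at a time gives
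\begin{equation}\label{eq:tele}
\int\{g_0(\bx-h\one)-g_0(\bx+h\one)\}\,d\bx\le 2dBh,\qquad h>0.
\end{equation}
A coordinatewise monotone function is Fr\'echet differentiable almost everywhere \cite{CC}. At points of differentiability we set
\[
\kappa(\bx)=\Big\{2g_0(\bx)\prod_{k=1}^d|\partial_kg_0(\bx)|\Big\}^{1/(d+2)}.
\]
This function is integrable, because $\int|\partial_kg_0|\le B$.

{\it Prior and posterior}. The data $\DD_n=(\bm X_1,\ldots,\bm X_n)$ are i.i.d.\ with density $g_0\in\cG^*$. Split $[0,1]^d$ into $J^d$ equal cubic cells $I_{\bj}$, where $J=J_n$, and let $N_{\bj}$ be the cell counts. As in \cite{WG}, let $g=J^d\theta_{\bj}$ on $I_{\bj}$, and give $(\theta_{\bj})$ a Dirichlet prior with parameters $\alpha_{\bj}>0$. The posterior is Dirichlet with parameters $\alpha_{\bj}+N_{\bj}$. The weight of the prior is measured by
\[
\beta_n=n^{-1}J^d\max_{\bj}\alpha_{\bj}.
\]
We write $\P_0$ for the law of the data, and $\P$, $\E$ for the joint law of the data and a posterior draw $g$.

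For $\bm i\preceq\bm l$, the {\it block} $R(\bm i,\bm l)$ is the smallest box containing $I_{\bm i}$ and $I_{\bm l}$. The three block maps of \cite{WG} are given, for $\bx\in I_{\bj}$, by
\[
g^\star(\bx)=\min_{\bm i\preceq\bj}\max_{\bm l\succeq\bj}\av{g}{R(\bm i,\bm l)},\qquad
g^\dagger(\bx)=\max_{\bm l\succeq\bj}\min_{\bm i\preceq\bj}\av{g}{R(\bm i,\bm l)},\qquad
\bar g=\tfrac12(g^\star+g^\dagger).
\]
All three are monotone, and $g^\dagger\le g^\star$. For $d=1$ they equal the $\LL_2$-projection of $g$ on the monotone functions, which has integral one.

{\it Limit variables}. Let $W$ be standard Gaussian white noise on $\RR^d$, and define
\begin{gather*}
U(\bu,\bv)=\frac{W([-\bu,\bv])}{|[-\bu,\bv]|}+\frac12\sum_{k=1}^d(u_k-v_k),\\
D^\star=\inf_{\bu\succ\zero}\sup_{\bv\succ\zero}U(\bu,\bv),\qquad D^\dagger=\sup_{\bv\succ\zero}\inf_{\bu\succ\zero}U(\bu,\bv).
\end{gather*}
Up to a scale factor, these are the limits in \cite{HZ,WGreg,WG} at a point where no first partial derivative vanishes. Replacing $W(A)$ by $-W(-A)$ shows that $(D^\star,D^\dagger)$ has the law of $(-D^\dagger,-D^\star)$. Both variables are square integrable; see \eqref{eq:Dupper}. We put
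\[
\mu_d=\E D^\star=-\E D^\dagger\ge0,\qquad \nu_d=\E|D^\star|,\qquad \bar\nu_d=\tfrac12\E|D^\star+D^\dagger|.
\]

\section{Total mass and estimation of the loss}\label{sec:mass}

The asymptotic results use the following condition. It holds if the $\alpha_{\bj}$ are bounded, $J\gg\omega_n^{-1}$ and $J^d\ll n\omega_n$, as in Theorem~4.1 of \cite{WG}. It also allows arbitrarily fine grids when $\alpha_{\bj}=J^{-d}$.

\begin{assumption}\label{as:grid}
$J^{-1}+\beta_n=o(\omega_n)$.
\end{assumption}

\begin{theorem}\label{thm:mass}
Let $g_0\in\cG^*$ and let Assumption~\ref{as:grid} hold. Then, in $\LL_1(\P)$,
\begin{align*}
\omega_n^{-1}\Big(\int g^\star-1\Big)&\to\mu_d\|\kappa\|_1,&
\omega_n^{-1}\Big(\int g^\dagger-1\Big)&\to-\mu_d\|\kappa\|_1,\\
\omega_n^{-1}\|g^\star-g_0\|_1&\to\nu_d\|\kappa\|_1,&
\omega_n^{-1}\|\bar g-g_0\|_1&\to\bar\nu_d\|\kappa\|_1,
\end{align*}
and the error of $g^\dagger$ has the same limit as that of $g^\star$. Moreover, $\mu_1=0$, and $\mu_d>0$ for all $d\ge2$.
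\end{theorem}

No continuity is assumed, and jumps or other singular parts of $g_0$ do not contribute to the limits. The unknown factor $\|\kappa\|_1$ cancels in ratios. Define the {\it mass defect} and the {\it loss} by
\[
\Delta_n=\Big|\int g^\star-1\Big|+\Big|\int g^\dagger-1\Big|,\qquad L_n=\|g^\star-g_0\|_1+\|g^\dagger-g_0\|_1,
\]
and let $\hat\Delta_n$, $\hat L_n$ and $\hat g_n$ be the posterior means of $\Delta_n$, $L_n$ and $\bar g$. Both $\hat\Delta_n$ and $\hat g_n$ are statistics. Theorem~\ref{thm:mass} and Jensen's inequality give the following.

\begin{corollary}\label{cor:loss}
In the setting of Theorem~\ref{thm:mass}, let $d\ge2$ and $\|\kappa\|_1>0$. Then, in probability,
\[
\frac{\|\bar g-g_0\|_1}{\int g^\star-1}\to\frac{\bar\nu_d}{\mu_d},\qquad
\frac{\E(\|\bar g-g_0\|_1\mid\DD_n)}{\hat\Delta_n}\to\frac{\bar\nu_d}{2\mu_d}.
\]
In particular, $\P_0(\|\hat g_n-g_0\|_1\le c\hat\Delta_n)\to1$ for every $c>\bar\nu_d/(2\mu_d)$.
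\end{corollary}

The corollary is not uniform in $g_0$, and it excludes the densities at which the rate is faster than $\omega_n$. To treat these, we use the bias--variance functional
\begin{equation}\label{eq:Psi}
\Psi(\varepsilon)=\int(h_\varepsilon-g_0),\qquad
h_\varepsilon(\bx)=\min_{\zero\preceq\bu\prec\bx}\big\{g_0(\bu)+\varepsilon|[\bu,\bx]|^{-1/2}\big\},\quad \bx\succ\zero.
\end{equation}
Here we take the lower semicontinuous version of $g_0$, so that the minimum is attained. The function $\Psi$ is nondecreasing.

\begin{theorem}\label{thm:finite}
Let $d\ge2$, and suppose that $J\ge n^{1/2}$ and $\beta_n\le n^{-1/2}$ for all $n$. Let $g_0\in\cG^*$ satisfy $0<b\le g_0\le B$.
\begin{enumerate}
\item[{\rm(i)}] There is a constant $C=C(d,b,B)$ such that, for all $n$,
\[
\E\Delta_n\le\E L_n\le C\Big(\sum_{k\ge0}\E\Delta_{4^kn}+n^{-1/2}\Big).
\]
\item[{\rm(ii)}] Suppose also that, for some positive integer $m$,
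\begin{equation}\label{eq:polish}
\Psi(2^m\varepsilon)\ge2\Psi(\varepsilon)\quad\text{for all }\varepsilon>0.
\end{equation}
Then for every $\gamma\in(0,1)$ there is a constant $C=C(d,b,B,m,\gamma)$ such that, for all $n$,
\[
\P_0\big\{\hat\Delta_n\le\hat L_n\le C(\hat\Delta_n+n^{-1/2})\big\}\ge1-\gamma.
\]
\end{enumerate}
\end{theorem}

Part (i) has the form of an inverse theorem in approximation theory. For $0<r\le1/2$ and $q\ge0$, it shows that the risk is $O(n^{-r}\log^qn)$ if and only if the expected mass defect is. By part (ii), the $\LL_1$-ball with center $\hat g_n$ and radius $C(\hat\Delta_n+n^{-1/2})$ has uniform coverage over the stated class, and its radius never exceeds $C(\hat L_n+n^{-1/2})$.

Condition \eqref{eq:polish} plays the role of the polished tail condition of \cite{SVZ}, and we do not claim uniform coverage without it. It holds for some $m$ if $g_0$ depends on only $k$ coordinates and the corresponding partial derivatives are simultaneously nonzero on a set of positive measure. The expected radius is then $O(n^{-1/(k+2)})$, without knowledge of $k$; see Lemma~\ref{lem:Psi}.

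\section{Consequences for pointwise credible intervals}\label{sec:cover}

Throughout this section, Assumption~\ref{as:grid} holds, and $\bx_0\in(0,1)^d$ is a point at which $g_0\in\cG^*$ is differentiable with $\kappa(\bx_0)>0$. For an image $h$ of $g$, let $\mathrm{cov}_\gamma(h)$ be the upper limit, as $n\to\infty$, of the $\P_0$-probability that $g_0(\bx_0)$ lies between the posterior $\gamma/2$- and $(1-\gamma/2)$-quantiles of $h(\bx_0)$.

The obvious way to obtain a posterior on densities is to divide by the total mass. The next result shows that this is safe for $\bar g$ and not for the other two maps.

\begin{theorem}\label{thm:renorm}
Let $d\ge2$ and $\lambda=g_0(\bx_0)\|\kappa\|_1/\kappa(\bx_0)$. Under $\P$,
\[
\frac{g^\star(\bx_0)/\int g^\star-g_0(\bx_0)}{\omega_n\kappa(\bx_0)}\rightsquigarrow D^\star-\mu_d\lambda,\qquad
\frac{g^\dagger(\bx_0)/\int g^\dagger-g_0(\bx_0)}{\omega_n\kappa(\bx_0)}\rightsquigarrow D^\dagger+\mu_d\lambda,
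\]
whereas $\bar g(\bx_0)/\int\bar g=\bar g(\bx_0)+o_{\P}(\omega_n)$. For all $\gamma,\delta\in(0,1)$, there is a positive, continuously differentiable $g_0\in\cG^*$ with nonvanishing partial derivatives such that both $\mathrm{cov}_\gamma(g^\star/\int g^\star)$ and $\mathrm{cov}_\gamma(g^\dagger/\int g^\dagger)$ are less than $\delta$ at every $\bx_0\in(\delta,1)^d$.
\end{theorem}

Without renormalization, the limiting coverage does not depend on $g_0$ \cite{WG}. It does depend on $d$, through the size of the bias $\mu_d$ relative to the spread of $D^\star$.

\begin{theorem}\label{thm:high}
There are absolute constants $c,C>0$ such that, for all sufficiently large $d$,
\begin{enumerate}
\item[{\rm(i)}] $\frac12(d+\log d)-C\log\log d\le\mu_d\le\frac12(d+\log d)+5$;
\item[{\rm(ii)}] $\bar\nu_d\le\E|D^\star-\mu_d|\le d^{-1/2}(\log d)^C$;
\item[{\rm(iii)}] $\exp(-e^{Cd})\le\P(D^\star\le0)\le\exp(-e^{cd})$.
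\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:high}
For all sufficiently large $d$ and every $\gamma\in(0,1)$,
\[
\max\{\mathrm{cov}_\gamma(g^\star),\mathrm{cov}_\gamma(g^\dagger)\}\le 2\gamma^{-1}\exp(-e^{cd}).
\]
\end{corollary}

In high dimensions, then, recalibration must raise the credibility of these two intervals, and to a level doubly exponentially close to one. Parts (i) and (ii) give $\nu_d\sim\mu_d\sim d/2$, so almost all of the error of $g^\star$ is excess mass. They also give $\nu_d/\bar\nu_d\ge d^{3/2-o(1)}$, in contrast with the slight gain from averaging seen in the simulations of \cite{DHZ}. In these statements $n\to\infty$ first and $d\to\infty$ afterwards. Our constants are far from optimal, and we do not identify the first dimension in which undercoverage occurs.

\section{Proofs}\label{sec:proofs}

We may assume that $\beta_n\le1$. Until the proof of Theorem~\ref{thm:high}, implicit constants depend on $d$, on the upper bound $B$ of $g_0$ and, where it is assumed, on the lower bound $b$.

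Let $\zeta_i$ be standard exponential variables and $\Gamma_{\bj}$ be unit-scale Gamma variables of shape $\alpha_{\bj}$, independent of each other and of the data. Put
\[
V_{\bj}=\Gamma_{\bj}+\sum_{i=1}^n\zeta_i\Ind\{\bm X_i\in I_{\bj}\},\qquad f=J^dV_{\bj}/n\ \text{ on }I_{\bj},\qquad F=\int f.
\]
Given $\DD_n$, the $V_{\bj}$ are independent Gamma variables and $g=f/F$ is a posterior draw. Also, $F$ is independent of $(\DD_n,g)$, with $1\le\E F\le2$ and $\E|F-1|\lesssim\beta_n+n^{-1/2}$. By homogeneity, $f^\star=Fg^\star$ and $f^\dagger=Fg^\dagger$.

For a box $R_0\subset[0,1]^d$, let $\Xi(R_0)$ be the maximum of $|\av{f-g_0}{R}|$ over the blocks $R\supset R_0$. Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:max}
\{\E\,\Xi(R_0)^2\}^{1/2}\lesssim\beta_n+(n|R_0|)^{-1/2}.
\end{equation}
Let $\zero\preceq\bu\prec\bx\prec\bv\preceq\one$. Choosing the cell of $\bu$ in the outer minimum, and the cell of $\bv$ in the outer maximum, gives
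\begin{equation}\label{eq:sandwich}
g_0(\bv+J^{-1}\one)-\Xi([\bx,\bv])\le f^\dagger(\bx)\le f^\star(\bx)\le g_0(\bu-J^{-1}\one)+\Xi([\bu,\bx]).
\end{equation}
Bounds of this kind underlie the risk analyses in \cite{FLN,DZ}. Taking $\bu=\zero$ shows that $\E\int g^\star\le\E\int f^\star\lesssim1$. Hence
\begin{equation}\label{eq:fg}
\E\|f^\star-g^\star\|_1+\E\|f^\dagger-g^\dagger\|_1\le2\,\E|F-1|\;\E\!\int g^\star\lesssim\beta_n+n^{-1/2}.
\end{equation}
We also use a consequence of the data processing inequality for the Kullback--Leibler divergence:
\begin{equation}\label{eq:KL}
\tilde P(A)\ge\tfrac12\quad\text{implies}\quad P(A)\ge\tfrac14\exp\{-2\,\mathrm{KL}(\tilde P\,\|\,P)\}.
\end{equation}

The first lemma is a two-point version of the limit theorems of \cite{HZ,WG}, requiring differentiability only at the points themselves. It follows their scheme of excluding blocks with very long or very short sides.

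\begin{lemma}\label{lem:local}
Let Assumption~\ref{as:grid} hold and let $g_0$ be differentiable at $\bx\in(0,1)^d$. Then
\[
\omega_n^{-1}\big(f^\star(\bx)-g_0(\bx),\,f^\dagger(\bx)-g_0(\bx)\big)\rightsquigarrow\kappa(\bx)(D^\star,D^\dagger).
\]
At two distinct such points, the convergence is joint and the limits are independent.
\end{lemma}

\begin{proof}
If $\kappa(\bx)=0$, some partial derivative vanishes at $\bx$, since a zero of $g_0$ is a minimum. Suppose that it is the first. Apply \eqref{eq:sandwich} with $\bx-\bu=\bv-\bx=\omega_n(\delta^{-d},\delta,\ldots,\delta)$, where $\delta<1$. Both expected errors are at most $\omega_n\{O(\sqrt\delta)+o(1)\}$, and we let $\delta\to0$.

Now let $\kappa=\kappa(\bx)>0$ and $r_k=\omega_n\kappa/|\partial_kg_0(\bx)|$. For $\bu,\bv\succeq\zero$, let $R_n(\bu,\bv)$ be the block spanned by the cells of $(x_k-r_ku_k)_k$ and $(x_k+r_kv_k)_k$, with coordinates truncated to $[0,1]$. Put
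\[
U_n(\bu,\bv)=\frac{\av{f}{R_n(\bu,\bv)}-g_0(\bx)}{\omega_n\kappa},\qquad
\chi_n(\bu,\bv)=\frac{\av{g_0}{R_n(\bu,\bv)}-g_0(\bx)}{\omega_n\kappa}.
\]
The standardized errors of $f^\star$ and $f^\dagger$ are the min-max and the max-min of $U_n$. The drift $\chi_n$ is nondecreasing in $\bu$ and nonincreasing in $\bv$, and it converges locally uniformly to $\frac12\sum_k(u_k-v_k)$.

We have $n\omega_n^2\kappa^2\prod_kr_k=2g_0(\bx)$ and $\E\zeta_1^2=2$, so the covariance of $U_n$ converges to that of $U$. Boxes form a VC class, and the Lindeberg condition holds because $n\prod_kr_k\to\infty$. The central limit theorem for classes changing with $n$ \cite[Theorem~2.11.22]{vdVW} therefore gives $U_n\rightsquigarrow U$ uniformly on compact subsets of $\{\bu,\bv\succeq\zero:\bu+\bv\succ\zero\}$. Here the $\Gamma_{\bj}$ contribute $O_{\P}(\beta_n/\omega_n)$, and rounding to the grid is absorbed by asymptotic equicontinuity. At two distinct points the blocks are eventually disjoint and the cross-covariances are $O(\omega_n^d)$, so the Gaussian limits are independent.

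It remains to restrict the min-max to a compact set. Each statement below holds with probability as close to one as we wish, both for $U$ and for $U_n$ with $n$ large. By \eqref{eq:max}, the variables
\[
S_n(\epsilon)=\sup\{|U_n-\chi_n|(\bu,\bv):\bu\succeq\epsilon\one\text{ or }\bv\succeq\epsilon\one\}
\]
are tight for each $\epsilon>0$, and so the corresponding supremum for $U$ is finite. Choose $H$ with $\sup_{\bv}U_n(\one,\bv)\le\chi_n(\one,\zero)+S_n(1)\le H$. Then choose $M>1$ so large that, whenever some $u_k>M$,
\[
U_n(\bu,\one)\ge\chi_n(M\bm e_k,\one)-S_n(1)>H.
\]

To exclude a small coordinate of $\bu$, say the first, consider
\[
Y(t)=t^{-1/2}\min_{\bu'\in[0,M]^{d-1}}W([0,t]\times[-\bu',\one]).
\]
Its law does not depend on $t$. Also $\P(Y(t)>1)>0$, because $W([0,t]\times[0,1]^{d-1})$ is a common summand independent of the remaining terms. The event that $Y(2^{-i})>1$ infinitely often therefore has positive probability. It is a tail event for the independent slabs $\{2^{-i-1}<z_1\le2^{-i}\}$, so it has probability one. When $t\le1$ and $Y(t)>1$,
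\[
U((0,\bu'),(t,\one))\ge t^{-1/2}(M+1)^{1-d}-d/2\qquad\text{for all }\bu'\in[0,M]^{d-1}.
\]
By continuity, we can choose a nonrandom $\epsilon\in(0,1)$ and a nonrandom finite set $\mathcal V$ of positive vectors such that $\max_{\bv\in\mathcal V}U(\bu,\bv)>H$ for all $\bu\in[0,M]^d$ with $\min_ku_k\le\epsilon$. This is an open condition on the restriction of $U$ to a compact set, so it passes to $U_n$.

The outer minimum may thus be restricted to $[\epsilon,M]^d$. For such $\bu$, if $M'$ is large and some $v_k>M'$, then
\[
U_n(\bu,\bv)\le\chi_n(M\one,M'\bm e_k)+S_n(\epsilon)<\chi_n(\zero,\zero)-S_n(\epsilon)\le U_n(\bu,\zero).
\]
So the inner maximum may be restricted to $[0,M']^d$. The max-min is localized symmetrically, and the continuous mapping theorem completes the proof.
\end{proof}

\begin{proof}[Proof of the limits in Theorem~\ref{thm:mass}]
Let $\phi:\RR^2\to\RR$ be Lipschitz and positively homogeneous, and put $Z_n=\omega_n^{-1}\phi(f^\star-g_0,f^\dagger-g_0)$. By \eqref{eq:fg}, it suffices to prove that $\int Z_n\to\|\kappa\|_1\E\phi(D^\star,D^\dagger)$ in $\LL_1(\P)$.

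Apply \eqref{eq:sandwich} with $\bu=(\bx-h\one)\vee\zero$, $\bv=(\bx+h\one)\wedge\one$ and $h=\delta\omega_n$, where $\delta<1$. This bounds $|Z_n|$ by a multiple of
\[
\omega_n^{-1}\{g_0(\bx-h'\one)-g_0(\bx+h'\one)\}+\omega_n^{-1}\{\Xi([\bu,\bx])+\Xi([\bx,\bv])\},\qquad h'=h+J^{-1}.
\]
The first term has integral at most $2dB\delta+o(1)$, by \eqref{eq:tele}. For fixed $\delta$, the second is bounded in $\LL_{3/2}(d\bx\times\P)$, by \eqref{eq:max} and the bound $\int_0^1(h\wedge t)^{-3/4}dt\le5h^{-3/4}$. As $\delta$ is arbitrary, $(Z_n)$ is uniformly integrable for $d\bx\times\P$.

Let $Z_n^H$ be $Z_n$ truncated at $\pm H$. By Lemma~\ref{lem:local}, for almost every $\bx$ its mean converges to that of the truncation of $\kappa(\bx)\phi(D^\star,D^\dagger)$. For almost every pair of points, $\mathrm{Cov}(Z_n^H(\bx),Z_n^H(\bx'))\to0$. By bounded convergence, the mean of $\int Z_n^H$ converges and its variance tends to zero. Letting $H\to\infty$ proves the claim.

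For $d=1$ we have $\int g^\star=1$, so $\mu_1=0$. Positivity of $\mu_d$ for $d\ge2$ is proved after Theorem~\ref{thm:finite}.
\end{proof}

The next two lemmas are stated under the assumptions of Theorem~\ref{thm:finite}, without \eqref{eq:polish}. Because the mass of $g_0$ is known, only the overshoot has to be controlled.

\begin{lemma}\label{lem:upper}
We have $\Delta_n\le L_n$ and $\E(L_n-\Delta_n)\lesssim\Psi(n^{-1/2})$.
\end{lemma}

\begin{proof}
The first claim follows from $\int g_0=1$. The identity $\|h-g_0\|_1=2\int(h-g_0)_+-(\int h-1)$ and the inequality $g^\dagger\le g^\star$ give $L_n-\Delta_n\le4\int(g^\star-g_0)_+$.

Let $\varepsilon=n^{-1/2}$ and $\bx'=\bx-J^{-1}\one$. If $\bx'\succ\zero$, let $\bu'$ attain $h_\varepsilon(\bx')$ and apply \eqref{eq:sandwich} with $\bu=\bu'+J^{-1}\one$. This gives
\[
\E(f^\star(\bx)-g_0(\bx))_+\lesssim\{h_\varepsilon(\bx')-g_0(\bx')\}+\{g_0(\bx')-g_0(\bx)\}+\beta_n.
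\]
On the remaining strip we take $\bu=\zero$, and obtain a contribution $O(J^{-1}+n^{-1/2})$. Now integrate and use \eqref{eq:tele}, \eqref{eq:fg} and $\Psi(\varepsilon)\ge\varepsilon$.
\end{proof}

For the lower bound, we add mass at $d+1$ places inside each optimal box of \eqref{eq:Psi}. These are arranged so that whichever corner is chosen second can exploit the choice of the first. The posterior produces this pattern with probability bounded away from zero.

\begin{lemma}\label{lem:lower}
There is a constant $C_1=C_1(d,b,B)$ with the following property. For every $K\ge1$ there is a constant $C_K=C_K(d,b,B)$ such that, for all $n$ and $\varepsilon=Kn^{-1/2}$,
\[
\P_0\big\{\Psi(2\varepsilon)-\Psi(\varepsilon)>C_K(\hat\Delta_n+n^{-1/2})\big\}\le C_1/K.
\]
\end{lemma}

\begin{proof}
Put
\[
H_0=12^d,\qquad p=\lceil16BH_0/b\rceil,\qquad H_1=\cdots=H_d=(32p)^d,\qquad \eta=4p/J,
\]
and let $\sigma=h_{2\varepsilon}-h_\varepsilon$. For $\bx\in(0,1)^d$, let $\bu$ attain $h_\varepsilon(\bx)$, and write $R=[\bu,\bx]$, $t=g_0(\bu)$ and $s=\varepsilon|R|^{-1/2}$. Then $\sigma(\bx)\le s$ and $n|R|s^2=K^2$.

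{\it Step 1: discarding degenerate boxes.} Define
\[
\rho(\bx)=2\varepsilon|[\zero,\bx]|^{-1/2}+4\sum_{k=1}^d\{h_\varepsilon(\bx)-h_\varepsilon(\bx+\eta\bm e_k)\}.
\]
The function $h_\varepsilon$ is nonincreasing, and $s\le h_\varepsilon(\bx)\le B+\varepsilon|[\zero,\bx]|^{-1/2}$. Telescoping gives $\int\rho\lesssim\varepsilon+\eta\lesssim Kn^{-1/2}$. If $s>2B$, then $s\le\rho(\bx)$. If the $k$th side of $R$ is at most $\eta$, then
\[
h_\varepsilon(\bx+\eta\bm e_k)\le t+s/\sqrt2\le h_\varepsilon(\bx)-s/4,
\]
and again $s\le\rho(\bx)$. It therefore suffices to bound the integral of $\sigma$ over $\mathcal X=\{\sigma>\rho\}$. Fix $\bx\in\mathcal X$. Then $s\le2B$, and all sides of $R$ exceed $\eta$.

{\it Step 2: local coordinates.} In direction $k$, take $\lfloor J(x_k-u_k)/(4p)\rfloor\ge1$ cells as the unit of length. Each side of $R$ then has between $4p$ and $8p$ units. Place the origin at a grid point so that $\bu\in(-p-1,-p]^d$. Then $\bx\succeq2p\one$, and boxes with integer corners in $[-p,p]^d$ are blocks. Write $\vol$ for volume in these coordinates, and put $\psi=(g_0-t)/s$.

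Minimality of $\bu$ gives $\psi(\bw)\ge1-(|R|/|[\bw,\bx]|)^{1/2}$ for all $\bw\prec\bx$ in the domain. Averaging this inequality gives $\av{\psi}{[\bw,\bx]}\ge1-2^d(|R|/|[\bw,\bx]|)^{1/2}$. Since $\vol(R)\le(8p)^d$, and since averages are monotone in the upper corner, we obtain
\begin{gather}
\psi\le0\ \text{ on }\{\bz\succeq-p\one\},\qquad \psi\ge1-3^d\ \text{ on }\{\bz\preceq p\one\},\label{eq:psi1}\\
\av{\psi}{Q}\ge1-\{H_1/\vol(Q)\}^{1/2}\quad\text{for every block }Q=[\bw,p\one].\label{eq:psi2}
\end{gather}

{\it Step 3: the pattern.} Consider the unit cubes $Y=[0,1]^d$, $A_{-1}=[-1,0]^d$, $A_0=[1,2]^d$ and
\[
A_k=\{\bz:-2\le z_k\le-1,\ \ p-1\le z_l\le p\text{ for all }l\ne k\},\qquad 1\le k\le d.
\]
Let $\mathcal E$ be the event that $\Xi(A_k)\le sb/(8B)$ for $-1\le k\le d$. This threshold is at most $\min(s/8,b/4)$. We have $|A_k|\ge(8p)^{-d}|R|$ and $\beta_n\le s/K$, so \eqref{eq:max} gives $\P(\mathcal E^c)\lesssim1/K$.

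Obtain $\tilde f$ from $f$ by multiplying it on $A_k$ by $1+\lambda_k$, where $\lambda_k=2H_ks/b$, for $0\le k\le d$. On $\mathcal E$ we have $b/2\le\av{f}{A_k}\le2B$. The mass added on $A_k$, measured in local units, thus lies between $H_ks$ and $4BH_ks/b$. We claim that on $\mathcal E$,
\begin{equation}\label{eq:gap}
\tilde f^\star\ge t+5s/8\quad\text{and}\quad\tilde f^\dagger\le t+3s/8\qquad\text{on every cell of }Y.
\end{equation}

For the first inequality, let the lower corner $\bw\preceq\one$ be given. If $\bw\succeq-2\cdot\one$, choose $Q=[\bw,2\cdot\one]$. This block contains $A_0$ and has $\vol(Q)\le4^d$, so by \eqref{eq:psi1},
\[
(\av{\tilde f}{Q}-t)/s\ge1-3^d+H_04^{-d}-\tfrac18=\tfrac78.
\]
Otherwise $w_k<-2$ for some $k$, and we choose $Q=[\bw,p\one]$, which contains $A_k$. With $y=H_1/\vol(Q)$, inequality \eqref{eq:psi2} gives
\[
(\av{\tilde f}{Q}-t)/s\ge1-\sqrt y+y-\tfrac18\ge\tfrac58.
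\]

For the second inequality, let the upper corner $\bv\succeq\zero$ be given. If some $v_l>p-1$, choose $Q=[-\one,\bv]$. Otherwise choose $Q=[-p\one,\bv]$. In both cases $Q$ contains $A_{-1}$, has $\vol(Q)\ge p$, and meets $A_1,\ldots,A_d$ in null sets. In the second case, this last property uses $d\ge2$. Hence by \eqref{eq:psi1},
\[
(\av{\tilde f}{Q}-t)/s\le\frac{4BH_0}{bp}+\frac18\le\frac38.
\]
This proves \eqref{eq:gap}.

{\it Step 4: posterior probability of the pattern.} Given $\DD_n$, the passage from $f$ to $\tilde f$ rescales independent Gamma variables. The divergence of the conditional law of $\tilde f$ from that of $f$ is
\[
\sum_{k=0}^d\{\lambda_k-\log(1+\lambda_k)\}\sum_{\bj:I_{\bj}\subset A_k}(\alpha_{\bj}+N_{\bj}),
\]
and its expectation is $O(n|R|s^2)=O(K^2)$. Outside a set of data of probability $O(1/K)$, this divergence is at most $K^3$ and $\P(\mathcal E\mid\DD_n)\ge1/2$. For such data, \eqref{eq:KL} and \eqref{eq:gap} yield
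\[
G:=\E(f^\star-f^\dagger\mid\DD_n)\ge se^{-2K^3}/16\quad\text{almost everywhere on }Y.
\]

{\it Step 5: integration over $\bx$.} Return to the original coordinates, and set $G=0$ outside $[0,1]^d$. Let $\mathcal Mh(\bx)$ be the supremum of $\av{|h|}{Q}$ over all boxes $Q\ni\bx$. The strong maximal theorem \cite{JMZ} states that $\|\mathcal Mh\|_2\le C(d)\|h\|_2$. We have $Y\subset R$, $|Y|\ge(8p)^{-d}|R|$ and $\bx\in R$. So Step~4 shows that, for each $\bx\in\mathcal X$,
\[
\P_0\big\{\sigma(\bx)>C'_K(\mathcal M\sqrt G)^2(\bx)\big\}\lesssim1/K,\qquad C_K'=16(8p)^{2d}e^{2K^3}.
\]
By Fubini's theorem and Markov's inequality, outside a set of data of probability $O(1/K)$, the points where $\sigma>C'_K(\mathcal M\sqrt G)^2$ carry at most half of $\int_{\mathcal X}\sigma$. In that case,
\[
\int_{\mathcal X}\sigma\le2C'_K\|\mathcal M\sqrt G\|_2^2\lesssim C'_K\int G\le2C'_K\hat\Delta_n.
\]
The last step uses $\int G=\E F\cdot\E(\int g^\star-\int g^\dagger\mid\DD_n)$.
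\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(i) Fix $K=\max(1,2C_1)$. The inequality $\Psi(2\varepsilon)-\Psi(\varepsilon)\le C_K(\hat\Delta_n+n^{-1/2})$ then holds with probability at least $1/2$. Hence
\[
\Psi(2Kn^{-1/2})-\Psi(Kn^{-1/2})\lesssim\E\Delta_n+n^{-1/2}.
\]
Apply this with $4^kn$ in place of $n$ and sum over $k\ge0$. The left side telescopes, and $\Psi(0+)=0$ by Lemma~\ref{lem:Psi}. Therefore
\begin{equation}\label{eq:inverse}
\Psi(n^{-1/2})\le\Psi(2Kn^{-1/2})\lesssim\sum_{k\ge0}\E\Delta_{4^kn}+n^{-1/2}.
\end{equation}
Now use Lemma~\ref{lem:upper}.

(ii) Let $K_0=\max(1,4C_1/\gamma)$ and $\varepsilon=K_0n^{-1/2}$. Apply Lemma~\ref{lem:lower} with $K=2^iK_0$ for $0\le i<m$. By \eqref{eq:polish}, with probability at least $1-\gamma/2$,
\[
\Psi(n^{-1/2})\le\Psi(\varepsilon)\le\Psi(2^m\varepsilon)-\Psi(\varepsilon)\le\sum_{i<m}C_{2^iK_0}(\hat\Delta_n+n^{-1/2}).
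\]
By Lemma~\ref{lem:upper} and Markov's inequality, $0\le\hat L_n-\hat\Delta_n\lesssim\gamma^{-1}\Psi(n^{-1/2})$ with probability at least $1-\gamma/2$. The two bounds give the claim.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:mass}]
Let $d\ge2$. Take a positive affine $g_0$ with negative slopes, $J=\lceil\sqrt n\rceil$ and $\alpha_{\bj}=J^{-d}$. If $\mu_d=0$, the limits already proved give $\E\Delta_n=o(\omega_n)$. Then \eqref{eq:inverse} gives $\Psi(n^{-1/2})=o(\omega_n)$, which contradicts Lemma~\ref{lem:Psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renorm}]
Since $F=1+o_{\P}(\omega_n)$, Lemma~\ref{lem:local} holds with $g$ in place of $f$. The three asymptotic statements follow from this, Theorem~\ref{thm:mass} and Slutsky's lemma.

If the interval for $h(\bx_0)$ covers $g_0(\bx_0)$, then each of the events $\{h(\bx_0)\le g_0(\bx_0)\}$ and $\{h(\bx_0)\ge g_0(\bx_0)\}$ has posterior probability at least $\gamma/2$. By Markov's inequality,
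\begin{equation}\label{eq:cov}
\mathrm{cov}_\gamma(h)\le\frac2\gamma\limsup_{n\to\infty}\min\big\{\P(h(\bx_0)\le g_0(\bx_0)),\ \P(h(\bx_0)\ge g_0(\bx_0))\big\}.
\end{equation}
By the portmanteau theorem, both coverages in the theorem are at most $2\gamma^{-1}\P(D^\star\ge\mu_d\lambda)$. Take
\[
g_0(\bx)\propto1+\sum_{k=1}^d\{(\delta-x_k)_+^2+\vartheta(1-x_k)\}.
\]
As $\vartheta\downarrow0$, both $g_0$ and $\|\kappa\|_1$ stay bounded away from zero, while $\kappa\to0$ uniformly on $(\delta,1)^d$. Hence $\lambda\to\infty$ uniformly there. Since $\mu_d>0$, a small $\vartheta$ has the required property.
\end{proof}

In the rest of this section, constants are absolute and $d$ is sufficiently large. The main step towards Theorem~\ref{thm:high} is that, whatever $\bu$ is, a very small $\bv$ can make the noise large and positive.

\begin{lemma}\label{lem:reply}
Let $1400\log\log d\le T\le d$ and $\tau=T/d$. Outside an event of probability at most $\exp(-de^{T/1400})$, for every $\bu\succeq\zero$ with $\sum_ku_k\le5d$ there is a $\bv\in\{\tau,2\tau\}^d$ such that
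\[
W([-\bu,\bv])\ge\tfrac1{64}\big(d\,|[-\bu,\bv]|\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By the Gilbert--Varshamov argument and Hoeffding's inequality, there is a set $\mathcal V\subset\{\tau,2\tau\}^d$ of at least $e^{d/8}$ vectors, any two of which differ in more than $d/4$ coordinates.

First fix $\bu$, and let $Z_{\bv}=W([-\bu,\bv])/|[-\bu,\bv]|^{1/2}$. At most $d/8$ coordinates of $\bu$ exceed $40$. So for distinct $\bv,\bv'\in\mathcal V$,
\[
\mathrm{Cov}(Z_{\bv},Z_{\bv'})=\prod_{k:v_k\ne v'_k}\Big(1-\frac{\tau}{u_k+2\tau}\Big)^{1/2}\le\exp\Big(-\frac d8\cdot\frac{\tau}{84}\Big)\le\varrho:=e^{-T/700}.
\]
Note that $(\log d)^2\le1/\varrho\le e^{d/700}$. Slepian's inequality \cite{LT} states that increasing the correlations of standard normal variables makes their maximum stochastically smaller. We compare with $\sqrt\varrho\,N+\sqrt{1-\varrho}\,N_{\bv}$, where $N$ and the $N_{\bv}$ are independent standard normal. Since $\sqrt{1-\varrho}\ge1/2$ and $\P(N>\sqrt d/4)\ge e^{-d/16}$,
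\begin{align*}
\P\Big(\max_{\bv\in\mathcal V}Z_{\bv}\le\frac{\sqrt d}{16}\Big)
&\le\P\Big(\sqrt\varrho\,N\le-\frac{\sqrt d}{16}\Big)+\P\Big(\max_{\bv\in\mathcal V}N_{\bv}\le\frac{\sqrt d}4\Big)\\
&\le e^{-d/(512\varrho)}+\exp(-e^{d/16})\le2e^{-d/(512\varrho)}.
\end{align*}

Next let $\epsilon=\varrho/d^3$, and let $\bu'$ range over $\bu+[0,\epsilon]^d$. Since $\tau\ge1/d$, the relative increase of volume from $[-\bu,\bv]$ to $[-\bu',\bv]$ is at most $(1+\epsilon/\tau)^d-1\le2\varrho/d$. Lemma~\ref{lem:sheet}, with $z=2\sqrt{d/\varrho}$, shows that for each $\bv$,
\[
\sup_{\bu'}|W([-\bu',\bv])-W([-\bu,\bv])|\le9\,|[-\bu,\bv]|^{1/2}
\]
outside an event of probability at most $e^{-2d/\varrho}$. We have $(\sqrt d/16-9)/\sqrt2\ge\sqrt d/64$. The conclusion of the lemma therefore holds for all these $\bu'$, outside an event of probability at most
\[
2e^{-d/(512\varrho)}+2^de^{-2d/\varrho}\le3e^{-d/(512\varrho)}.
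\]
Finally, take a union bound over the nonnegative points $\bu$ of $\epsilon\mathbb Z^d$ with $\sum_ku_k\le5d$. There are at most $(6d^4/\varrho)^d$ of them. Since $1/\varrho\ge(\log d)^2$, the total probability is at most $\exp(-d\varrho^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Put $\ell_d=(d+\log d)/2$. For $a>0$, let
\[
S_a=a^{d/2}\sup_{\bv\succeq\zero}\frac{|W([-a\one,\bv])|}{|[-a\one,\bv]|},
\]
and define $S'_a$ in the same way from the boxes $[-\bu,a\one]$. By scaling and time inversion, each has the law of the maximum modulus of a Brownian sheet on $[0,1]^d$. So Lemma~\ref{lem:sheet} applies to them with $\sigma=1$. Take $a=d^{1/d}$, for which $da/2\le\ell_d+1$. In every dimension,
\begin{equation}\label{eq:Dupper}
-\ell_d-1-S'_a/\sqrt d\le D^\dagger\le D^\star\le\sup_{\bv}U(a\one,\bv)\le\ell_d+1+S_a/\sqrt d.
\end{equation}
It follows that $\mu_d\le\ell_d+5$, that $\E(D^\star)^2\lesssim d^2$, and that $\P(D^\star>\ell_d+6)\le e^{-d/2}$.

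{\it A lower bound for $D^\star$.} Let $\mathcal E_T$ be the event on which the conclusion of Lemma~\ref{lem:reply} holds and $S'_2\le2^{d/2}$. Then
\[
\P(\mathcal E_T^c)\le\exp(-de^{T/1400})+\exp(-2^d/8).
\]
We work on $\mathcal E_T$. If $\sum_ku_k>5d$, then $U(\bu,2\cdot\one)\ge3d/2-1\ge d$. Otherwise take $\bv$ from Lemma~\ref{lem:reply}, and put
\[
\bw=\bu+\bv,\qquad y=\Big(d\Big/\prod_kw_k\Big)^{1/2},\qquad \Lambda=\sum_k(w_k-1-\log w_k)\ge0.
\]
Then $\frac12\sum_kw_k=\ell_d-\log y+\Lambda/2$ and $\sum_kv_k\le2T$. Since $y/128-\log y\ge-4$,
\begin{equation}\label{eq:Dlower}
U(\bu,\bv)\ge\frac y{64}+\frac12\sum_kw_k-2T\ge\ell_d+\frac y{128}+\frac\Lambda2-2T-4.
\end{equation}
Thus $D^\star\ge\ell_d-2T-4$ on $\mathcal E_T$. Taking $T=d/5$ proves the upper bound in (iii). Taking $T=1400\log\log d$, and using the Cauchy--Schwarz inequality on $\mathcal E_T^c$, proves the lower bound in (i).

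{\it Proof of {\rm(ii)}.} Keep $T=1400\log\log d$, and work on $\mathcal E_T\cap\{D^\star\le\ell_d+6\}$. The infimum defining $D^\star$ may be restricted to those $\bu$ with $\sup_{\bv}U(\bu,\bv)\le\ell_d+7$. Such a $\bu$ satisfies $\sum_ku_k\le5d$, and \eqref{eq:Dlower} gives $y\le384T$ and $\Lambda\le6T$. Hence $w_k\ge e^{-6T-1}\ge4\tau$ for all $k$, and at most $32T$ of the $w_k$ are below $1/2$. It follows that $\sum_k1/w_k\le2d+32Te^{6T+1}\le3d$, and so
\[
\prod_ku_k\ge\frac d{y^2}\prod_k\Big(1-\frac{2\tau}{w_k}\Big)\ge\frac{de^{-12T}}{(384T)^2}\ge a_d:=de^{-13T}.
\]
Let $D'$ be defined like $D^\star$, with the infimum restricted to $\prod_ku_k\ge a_d$. We have shown that $\P(D'\ne D^\star)\le2e^{-d/2}$. Since $a^d=d\ge a_d$, the bounds \eqref{eq:Dupper} hold for $D'$ too. Therefore $\E|D'-D^\star|\lesssim de^{-d/4}$.

Every Gaussian variable entering $D'$ has variance at most $1/a_d$. A min-max of finitely many of them is an $a_d^{-1/2}$-Lipschitz function of a standard Gaussian vector. By the Gaussian Poincar\'e inequality, it has variance at most $1/a_d$. We pass to countable dense index sets by applying Fatou's lemma to the squared difference of two independent copies, and obtain $\mathrm{Var}(D')\le1/a_d$. Thus
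\[
\E|D^\star-\mu_d|\le a_d^{-1/2}+O(de^{-d/4})\le d^{-1/2}(\log d)^C.
\]
The bound on $\bar\nu_d$ follows from $D^\star+D^\dagger=(D^\star-\mu_d)+(D^\dagger+\mu_d)$.

{\it The lower bound in {\rm(iii)}.} Let $H=8\sqrt d$ and $h(\bz)=-(H-\sum_kz_k)_+\Ind\{\bz\succeq-\one\}$. The drift of $U$ is the average of $-\sum_kz_k$ over the box, and $h(\bz)-\sum_kz_k\le-H$ for $\bz\succeq-\one$. So after shifting $W$ by $h$, we have $D^\star\le S_1-H$. This is nonpositive with probability at least $1/2$. The divergence of the shifted law from the original one is
\[
\tfrac12\|h\|_2^2=\frac{(H+d)^{d+2}}{(d+2)!}\le e^{H+d}.
\]
By \eqref{eq:KL}, $\P(D^\star\le0)\ge\frac14\exp(-2e^{d+8\sqrt d})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:high}]
Combine \eqref{eq:cov}, Lemma~\ref{lem:local} and Theorem~\ref{thm:high}(iii), noting that $\P(D^\dagger\ge0)=\P(D^\star\le0)$.
\end{proof}

\appendix
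\section{Auxiliary results}\label{sec:aux}

We use Cairoli's inequality \cite[Chapter~1]{Kh}. For the rectangular partial sums of a $d$-dimensional array of independent centered variables and $q>1$, it states that the $\LL_q$-norm of the maximum modulus is at most $(q/(q-1))^d$ times that of the full sum.

\begin{lemma}\label{lem:max}
If $g_0\le B$ and $\beta_n\le1$, then \eqref{eq:max} holds with a constant depending only on $d$ and $B$.
\end{lemma}

\begin{proof}
For a block $R$,
\[
n|R|\av{f-g_0}{R}=\sum_{i=1}^n\Big\{\zeta_i\Ind\{\bm X_i\in R\}-\int_Rg_0\Big\}+\sum_{I_{\bj}\subset R}(\Gamma_{\bj}-\alpha_{\bj})+\sum_{I_{\bj}\subset R}\alpha_{\bj}.
\]
The last term is at most $n|R|\beta_n$. Fix integers $m_1,\ldots,m_d\ge0$ with sum $m$. Consider the blocks $R\supset R_0$ whose $k$th side is between $2^{m_k}$ and $2^{m_k+1}$ times that of $R_0$, for every $k$. They have volume at least $2^m|R_0|$, and they all lie in one box $R'$ of volume at most $4^d2^m|R_0|$.

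Over these blocks, the maximum modulus of each of the first two sums has $\LL_2$-norm $O(\sqrt{n|R'|})$. For the first, this is the maximal inequality for VC classes \cite[Theorem~2.14.1]{vdVW}, with envelope $\zeta\Ind\{\bm X\in R'\}$. For the second, it follows from inclusion--exclusion and Cairoli's inequality. Divide by $n2^m|R_0|$ and sum over $m_1,\ldots,m_d$.
\end{proof}

\begin{lemma}\label{lem:sheet}
Let $A$ be a measurable subset of a box $[\bu,\bv]$, with $|A|=\sigma^2$, and let $S=\sup_{\bw\in[\bu,\bv]}|W(A\cap[\bu,\bw])|$. Then $(\E S^2)^{1/2}\le4\sigma\sqrt d$, and $\P\{S>\sigma(4\sqrt d+z)\}\le e^{-z^2/2}$ for $z\ge0$. The same holds for boxes anchored at the upper corner.
\end{lemma}

\begin{proof}
Apply Cairoli's inequality with $q=d+1$ on successively finer grids. This gives $(\E S^q)^{1/q}\le e\sigma\sqrt{d+1}\le4\sigma\sqrt d$. The tail bound is the Gaussian concentration inequality for a supremum of centered variables of variance at most $\sigma^2$.
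\end{proof}

\begin{lemma}\label{lem:Psi}
Suppose that $g_0\in\cG^*$ depends only on its first $k$ coordinates, where $1\le k\le d$. Then $\varepsilon\le\Psi(\varepsilon)\lesssim\varepsilon+\varepsilon^{2/(k+2)}$. If $J\ge n^{1/2}$ and $\beta_n\le n^{-1/2}$, then $\E L_n\lesssim n^{-1/(k+2)}$. If $\partial_1g_0\cdots\partial_kg_0\ne0$ on a set of positive measure, then $\Psi(\varepsilon)\ge c\,\varepsilon^{2/(k+2)}$ for some $c=c(g_0)>0$, and \eqref{eq:polish} holds for some $m$.
\end{lemma}

\begin{proof}
The bound $\Psi(\varepsilon)\ge\varepsilon$ holds because $|[\bu,\bx]|\le1$. In \eqref{eq:Psi}, take $u_l=(x_l-h)_+$ for $l\le k$ and $u_l=0$ for $l>k$. By \eqref{eq:tele}, $\Psi(\varepsilon)\lesssim h+\varepsilon h^{-k/2}$ for $h\le1$, and we choose $h=1\wedge\varepsilon^{2/(k+2)}$. The same $\bu$ and the symmetric choice of $\bv$ in \eqref{eq:sandwich}, together with \eqref{eq:fg}, give the bound on $\E L_n$.

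Let $\bx$ be a point where the first $k$ partial derivatives are nonzero. By monotonicity, there is a $c(\bx)>0$ such that $g_0(\bu)-g_0(\bx)\ge c(\bx)a$ for all $\zero\preceq\bu\prec\bx$, where $a=\max_{l\le k}(x_l-u_l)$. Also $|[\bu,\bx]|\le a^k$. Minimizing $c(\bx)a+\varepsilon a^{-k/2}$ over $a$ and integrating gives the lower bound. Hence $\Psi(\varepsilon)$ is of the exact order $\varepsilon+\varepsilon^{2/(k+2)}$, which implies \eqref{eq:polish}.
\end{proof}

\end{document}
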